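\documentclass[11pt,reqno]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
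\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\keywords{Stabilizability, Banach algebras, Systems over rings, Riccati
equations, Spatially invariant systems, Periodic feedback}

\subjclass{Primary 93D15; Secondary 46J05, 46J10, 93B25}

\title[Pointwise stabilizability in Banach algebras]{On pointwise
stabilizability in commutative Banach algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R$ be a commutative unital complex Banach algebra. We determine when
every pair of matrices over $R$ that is stabilizable at each point of the
maximal ideal space admits a stabilizing static feedback with entries in
$R$. This happens if and only if the Gelfand transforms are uniformly dense
in the continuous functions. In every other such algebra, and for every
$r\geq 1$, some pointwise stabilizable scalar system needs a dynamic
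compensator of order exactly $r$. For weighted Wiener algebras on $\mZ^d$,
the Gelfand-Raikov-Shilov condition is therefore necessary as well as
sufficient. We then show that, for every weight, a pointwise stabilizable
system of finite range can be stabilized by a static feedback of finite
range, provided that the feedback is allowed to be spatially periodic. This
gives the supremum of the spatial decay rates that finite range feedback can
achieve for such a system.
\end{abstract}

\maketitle

\section{Introduction}

A square complex matrix is {\em Hurwitz} if all its eigenvalues have
negative real part. For a control system $\dot x=Ax+Bu$ with constant
coefficients, the existence of a stabilizing feedback is settled by the
following classical result; see \cite{LanRod}.

\begin{proposition}
\label{prop_classical}
For $A\in\mC^{n\times n}$ and $B\in\mC^{n\times m}$, the following are
equivalent:
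\begin{enumerate}
\item $A+BK$ is Hurwitz for some $K\in\mC^{m\times n}$.
\item $\rank\,[\,\lambda I-A\;\;B\,]=n$ whenever $\re\lambda\geq 0$.
\item The Riccati equation $PBB^*P-PA-A^*P-I=0$ has a positive
semidefinite solution $P$ for which $A-BB^*P$ is Hurwitz.
\end{enumerate}
The solution in {\em (3)} is unique and depends continuously on $(A,B)$.
\end{proposition}

(Such a pair $(A,B)$ is called {\em stabilizable}.)

Spatially invariant systems, delay systems and systems with parameters lead
to matrices $A,B$ whose entries lie in a commutative Banach algebra. The
feedback is then sought in the same algebra, because membership in it
expresses spatial decay, causality or regularity. The Gelfand transform turns
such a system into a family of systems with constant coefficients. The basic
question is whether it suffices to test the members of this family one at a
time. We find all the algebras for which it does.

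\begin{notation}
$R$ stands for a commutative unital complex Banach algebra. It need not be
semisimple, and no involution is assumed. Its maximal ideal space is $M(R)$,
and $\widehat x(\varphi)=\varphi(x)$ is the Gelfand transform, applied
entrywise to matrices. The uniform closure of $\{\widehat x:x\in R\}$ in
$C(M(R))$ is denoted by $\calU(R)$. We give $R^n$ the norm
$\sum_i\|x_i\|$, and matrices the operator norm.

A bounded operator $F$ on a Banach space is {\em exponentially stable} if
$\|e^{tF}\|\leq Ce^{-\epsilon t}$ ($t\geq0$) for some $C,\epsilon>0$, or
equivalently if its spectrum lies in the open left half-plane. For
$F\in R^{n\times n}$ this holds if and only if $\widehat F(\varphi)$ is
Hurwitz for all $\varphi\in M(R)$; see \cite[\S1]{CurSas}, where
semisimplicity plays no role in the proof.
\end{notation}

\begin{definition}
Let $A\in R^{n\times n}$ and $B\in R^{n\times m}$. The pair $(A,B)$ is
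{\em pointwise stabilizable} if $(\widehat A(\varphi),\widehat B(\varphi))$
is stabilizable for every $\varphi\in M(R)$. It is {\em stabilizable over
$R$} if $A+BK$ is exponentially stable for some $K\in R^{m\times n}$. Its
{\em order} is the least $r\geq 0$ for which some matrix
\begin{equation}
\label{eq_closed_loop}
\begin{bmatrix} A+BK_1 & BK_2\\ F_1 & F_2\end{bmatrix}
\in R^{(n+r)\times(n+r)},
\end{equation}
with $K_1,K_2,F_1,F_2$ over $R$, is exponentially stable.
\end{definition}

The matrix \eqref{eq_closed_loop} describes the closed loop formed with the
compensator $\dot\xi=F_1x+F_2\xi$, $u=K_1x+K_2\xi$. So order zero means
stabilizability over $R$. The order is finite precisely for the pointwise
stabilizable pairs. This fact is essentially known (compare \cite{KamKhaTan}
for delay systems), and a proof is recalled in Remark~\ref{rem_finite}.

Static feedback has traditionally been obtained from the Riccati equation.
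Byrnes \cite{Byr} asserted that, under pointwise controllability hypotheses,
this equation can be solved over any algebra with an involution. Curtain and
Sasane \cite{CurSas} refuted the assertion. They proved that a stabilizing
solution does exist for pointwise stabilizable and detectable data if $R$ is
semisimple and {\em symmetric}, that is, if its involution corresponds to
complex conjugation of Gelfand transforms. Green and Kamen \cite{GreKam} had
earlier derived local criteria for stabilizability from Riccati equations on
$M(R)$. There are related results for $C^*$-algebras \cite{Bun}, for
inverse-closed involutive algebras of operators \cite{Cur,MotSun}, and for
continuous families of systems \cite{SchWir}. These works give sufficient
conditions on the algebra, and we know of no earlier condition that is also
necessary. Our first main result supplies one.

\begin{theorem}
\label{thm_main}
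For a commutative unital complex Banach algebra $R$, the following are
equivalent:
\begin{enumerate}
\item $\calU(R)=C(M(R))$.
\item Every pointwise stabilizable pair over $R$ is stabilizable over $R$.
\item The orders of the pointwise stabilizable pairs with $n=m=1$ are
bounded.
\end{enumerate}
If {\em (1)} fails, then $\overline{\widehat g}\notin\calU(R)$ for some
$g\in R$. For every such $g$ and every integer $r\geq1$, there are real
polynomials $p,q$ such that $(q(g),p(g))$ is pointwise stabilizable and has
order exactly $r$.
\end{theorem}

The implication (1)$\Rightarrow$(2) is the familiar approximation of the
pointwise Riccati gain, in the spirit of \cite{GreKam}. The new part is the
converse: in an algebra where this approximation is not always possible, no
other design method can take its place, even with a bounded amount of memory.

Our second main result shows how to overcome this obstruction for spatially
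invariant systems on a lattice.

\begin{notation}
A {\em weight} is a function $w:\mZ^d\to[1,\infty)$ with $w(0)=1$ and
$w(k+l)\leq w(k)w(l)$. The {\em weighted Wiener algebra} $W$ consists of the
series $x=\sum_{k\in\mZ^d}x_kz^k$ with $\|x\|=\sum_k w(k)|x_k|<\infty$. Its
characters are the evaluations at the points of
$$
\Omega=\{z\in(\mC\setminus\{0\})^d: |z^k|\leq w(k)\textrm{ for all }
k\in\mZ^d\}.
$$
An operator $(Kx)_k=\sum_lK(k,l)x_l$ has {\em finite range} if the blocks
$K(k,l)$ vanish when $|k-l|$ is large. It is {\em $N$-periodic} if
$K(k+Nj,l+Nj)=K(k,l)$ for all $j,k,l\in\mZ^d$. Periodic operators of finite
range are bounded from $W^n$ to $W^m$. The $1$-periodic, or {\em spatially
invariant}, ones are the matrices of Laurent polynomials.
\end{notation}

\begin{theorem}
\label{thm_periodic}
Let $w$ be any weight on $\mZ^d$, and let $A\in W^{n\times n}$ and
$B\in W^{n\times m}$ have finite range. Then the following are equivalent:
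\begin{enumerate}
\item $(\widehat A(z),\widehat B(z))$ is stabilizable for every
$z\in\Omega$.
\item $A+BK$ is exponentially stable on $W^n$ for some bounded linear
operator $K:W^n\to W^m$.
\item For every sufficiently large $N$, there is an $N$-periodic $K$ of
finite range such that $A+BK$ is exponentially stable on $W^n$.
\end{enumerate}
If $A$ and $B$ have real coefficients, then $K$ in {\em (3)} can be chosen
real.
\end{theorem}

For quadratic performance criteria, nothing is lost by controlling a
spatially invariant plant with a spatially invariant controller
\cite{BamPagDah}. Together, our two theorems show that a great deal can be
lost when the aim is to confine disturbances by static feedback. Confinement
by controllers with memory is studied in \cite{WanMatDoy}. Benefits of
breaking a symmetry are known in other problems, such as compensation that is
periodic in time \cite{KhaPooTan} and the mistuning of platoons
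\cite{BarMehHes}.

Section~\ref{sec_example} exhibits both phenomena in an elementary example.
Theorem~\ref{thm_main} is proved in Section~\ref{sec_first}, where Cauchy
transforms of annihilating measures replace the Schwarz lemma used in the
example. Theorem~\ref{thm_periodic} is proved in Section~\ref{sec_second}.
There we compress the memory of a dynamic controller to $O(N^{d-1})$ states
per cube of side $N$, and store it in actuated states of the plant.
Section~\ref{sec_applications} draws the consequences for spatial decay.

\section{A counterexample to the pointwise test}
\label{sec_example}

\begin{example}
\label{ex_transport}
Let $\tau>0$, and consider the damped transport equation on $\mZ$
$$
\dot x_k=-x_k+\tau(x_{k-1}-x_k)+u_{k-1}-2u_k+u_{k+1}.
$$
Its symbols are $a=-1+\tau(z-1)$ and $b=z-2+z^{-1}$. We take the weight
$w(k)=e^{\gamma|k|}$ with $\gamma>0$, so that $\Omega$ is the annulus
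$e^{-\gamma}\leq|z|\leq e^\gamma$. The only zero of $b$ is $z=1$, where
$a=-1$. Hence $(a,b)$ is pointwise stabilizable for every $\gamma$.

Suppose that $f=a+bK$ is exponentially stable for some $K\in W$. Then
$\phi(\zeta)=\widehat f(e^\zeta)$ is holomorphic and has negative real part
for $|\zeta|<\gamma$. As the zero of $b$ is double, $\phi(0)=-1$ and
$\phi'(0)=\tau$. The Schwarz lemma, applied to $(\phi+1)/(\phi-1)$, gives
$\gamma\tau\leq2$. So $(a,b)$ is not stabilizable over $W$ when
$\gamma>2/\tau$.

Now use the $2$-periodic feedback given by $u_k=-\tau x_k$ for odd $k$ and
$u_k=0$ for even $k$. The closed loop splits into the independent systems
$$
\frac{d}{dt}\begin{bmatrix}x_{2l}\\x_{2l+1}\end{bmatrix}
=\begin{bmatrix}-1-\tau&-\tau\\ \tau&-1+\tau\end{bmatrix}
\begin{bmatrix}x_{2l}\\x_{2l+1}\end{bmatrix}\quad(l\in\mZ).
$$
Both eigenvalues of this matrix are $-1$. Thus the closed loop is
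exponentially stable on $W$ for every $\gamma$.
\hfill$\Diamond$
\end{example}

We claim no novelty for the use of the Schwarz lemma in an algebra of
holomorphic functions. But this argument cannot prove
Theorem~\ref{thm_main}. Cole constructed a uniform algebra $R\neq C(M(R))$ in
which every point of $M(R)$ is a peak point \cite[Appendix]{Bro}. In it there
are no analytic discs, and any two distinct characters are at distance $2$.

\section{Proof of the first main result}
\label{sec_first}

Since nearby characters need not exist, we work with nearby linear
functionals that annihilate different principal ideals. Their construction
adapts arguments of Bishop \cite{Bis} and Browder \cite{Bro} from rational
approximation in the plane.

\begin{lemma}
\label{lem_functionals}
Let $g\in R$ satisfy $\overline{\widehat g}\notin\calU(R)$, and let $r\geq1$
and $\eta>0$. Then there are distinct numbers $c_0,\dots,c_r$, all in the
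open upper half-plane or all in the open lower half-plane, and linear
functionals $\Lambda_0,\dots,\Lambda_r$ on $R$, such that for all $j$ and all
$x\in R$,
$$
\Lambda_j(1)=1,\qquad \Lambda_j((g-c_j)x)=0,\qquad
|\Lambda_j(x)-\Lambda_0(x)|\leq\eta\|\widehat x\|_\infty .
$$
\end{lemma}

\begin{proof}
By the Hahn-Banach theorem, there is a complex measure $\mu$ on $M(R)$ which
annihilates $\calU(R)$ and satisfies $\int\overline{\widehat g}\,d\mu\neq0$.
Let $\nu$ be the image of $|\mu|$ under $\widehat g$. It is a finite Borel
measure on $\mC$, and so $L^1(\nu)$ is separable.

Let $D$ be an open disc centred at $0$ that contains the range of
$\widehat g$, and put $h_c(\zeta)=1/(\zeta-c)$. We write $d\sigma$ for area
measure. The integrals $\int_D|h_c(\zeta)|\,d\sigma(c)$ are bounded uniformly
in $\zeta$. Hence for almost every $c\in D$ we have $\nu(\{c\})=0$ and
$h_c\in L^1(\nu)$, and for these $c$ we set
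$$
m(c)=\int_{M(R)}h_c\circ\widehat g\;d\mu .
$$
The mean of $h_c(\zeta)$ over the circle $|c|=t$ is $1/\zeta$ for
$t<|\zeta|$ and $0$ for $t>|\zeta|$. Therefore
$\int_Dh_c(\zeta)\,d\sigma(c)=\pi\overline\zeta$ for $\zeta\in D$, and
Fubini's theorem yields
$$
\int_Dm(c)\,d\sigma(c)=\pi\int\overline{\widehat g}\,d\mu\neq0 .
$$
It follows that $m(c)$ is defined and nonzero for uncountably many $c$ in one
of the two half-planes.

Cover $L^1(\nu)$ by countably many balls of diameter at most $\eta$. One of
them contains $h_c/m(c)$ for infinitely many of these $c$. Choose
$c_0,\dots,c_r$ among them, and define
$$
\Lambda_j(x)=\frac{1}{m(c_j)}\int\frac{\widehat x}{\widehat g-c_j}\,d\mu .
$$
Then $\Lambda_j(1)=1$ and
$\Lambda_j((g-c_j)x)=m(c_j)^{-1}\int\widehat x\,d\mu=0$. The last property
follows from $\|h_{c_j}/m(c_j)-h_{c_0}/m(c_0)\|_{L^1(\nu)}\leq\eta$.
\end{proof}

Next we show that a stable matrix of size at most $r$ produces a
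decomposition of $1$ with a bound that depends on $r$ alone, however large
the entries of the matrix are.

\begin{lemma}
\label{lem_partition}
For every $r\geq1$ there is a constant $C_r$ with the following property. If
$F$ is an exponentially stable square matrix over $R$ of size at most $r$,
and $\chi(s)=\det(sI-F)$, then there are $e_j\in\chi(-1-j)R$ for
$0\leq j\leq r$ such that
$$
\sum_{j=0}^re_j=1\quad\textrm{and}\quad
\sum_{j=0}^r\|\widehat{e_j}\|_\infty\leq C_r .
$$
\end{lemma}

\begin{proof}
Lagrange interpolation gives real numbers $\beta_0,\dots,\beta_r$, depending
only on $r$, such that $\psi(1)=\sum_j\beta_j\psi(-1-j)$ for all
$\psi\in R[s]$ of degree at most $r$. Since $F$ is exponentially stable,
$\chi(1)$ is invertible. The elements $e_j=\beta_j\chi(-1-j)\chi(1)^{-1}$
then have sum $1$.

If $\re\lambda<0$, then $|1-\lambda|>1$, and so
$$
|-1-j-\lambda|\leq|1-\lambda|+j+2\leq(r+3)|1-\lambda| .
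$$
Multiplying these inequalities over the eigenvalues $\lambda$ of
$\widehat F(\varphi)$, we obtain
$|\widehat{e_j}(\varphi)|\leq|\beta_j|(r+3)^r$. Thus
$C_r=(r+3)^r\sum_j|\beta_j|$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Assume (1), and let $(A,B)$ be pointwise stabilizable. Let $P(\varphi)$ be
the solution in Proposition~\ref{prop_classical} for the pair
$(\widehat A(\varphi),\widehat B(\varphi))$. Then $K_0=-\widehat B^*P$ is
continuous on $M(R)$, and the values of $\widehat A+\widehat BK_0$ form a
compact subset of the open set of Hurwitz matrices. So $A+BK$ is
exponentially stable whenever $\widehat K$ is uniformly close enough to
$K_0$. This proves (2), and (2) trivially implies (3).

Now suppose that (1) fails. By the Stone-Weierstrass theorem, there is a
$g\in R$ with $\overline{\widehat g}\notin\calU(R)$. We prove the last
assertion of the theorem, which shows that (3) fails too.

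Fix $r\geq1$, and apply Lemma~\ref{lem_functionals} with $\eta=1/(2C_r)$.
The $2r+2$ numbers $c_j,\overline{c_j}$ are distinct. Put
$$
p(\zeta)=\prod_{j=0}^r(\zeta-c_j)(\zeta-\overline{c_j}),
$$
and let $q$ be the polynomial of degree at most $2r+1$ with
$$
q(c_j)=q(\overline{c_j})=-1-j\quad(0\leq j\leq r).
$$
Both polynomials are real. Let $a=q(g)$ and $b=p(g)$. At a zero of
$\widehat b$, the value of $\widehat a$ is one of $-1,\dots,-1-r$. Hence
$(a,b)$ is pointwise stabilizable.

\medskip

\noindent{\bf The order is at least $r$.} Otherwise there is an
exponentially stable matrix $F$ of the form \eqref{eq_closed_loop} and of
size at most $r$. The first row of $(-1-j)I-F$ is
$$
\big[\;q(c_j)-q(g)-p(g)K_1\quad -p(g)K_2\;\big],
$$
and all its entries belong to $(g-c_j)R$. Therefore $\chi(-1-j)$ belongs to
$(g-c_j)R$, and so does the element $e_j$ of Lemma~\ref{lem_partition}. Thus
$\Lambda_j(e_j)=0$, and we arrive at the contradiction
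$$
1=\Lambda_0(1)=\Big|\sum_{j=0}^r(\Lambda_0-\Lambda_j)(e_j)\Big|
\leq\eta\,C_r=\frac12 .
$$

\medskip

\noindent{\bf The order is at most $r$.} Let
$\chi_0(s)=\prod_{j=0}^r(s+1+j)$. The polynomial $\chi_0\circ q$ vanishes at
the zeros of $p$, which are simple. Hence $\chi_0(a)=bv$, where $v$ is a real
polynomial in $g$. Division by $s-a$ gives
$$
\chi_0(s)=(s-a)\psi(s)+bv,
$$
with $\psi\in R[s]$ monic of degree $r$. Consider the compensator
$\psi(d/dt)y=x$, $u=-vy$, with state $(y,\dot y,\dots,y^{(r-1)})$. Its closed
loop matrix has the characteristic polynomial $(s-a)\psi(s)+bv=\chi_0(s)$,
and is therefore exponentially stable.
\end{proof}

\begin{remark}[Real algebras]
If $R$ is the complexification of a real Banach algebra $R_0$, then
Theorem~\ref{thm_main} remains true with all data and compensators taken over
$R_0$. Indeed, if (1) fails, then $g$ can be chosen in $R_0$, since $R_0$
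spans $R$. The pair and the compensator constructed above then have their
entries in $R_0$. Suppose on the other hand that (1) holds and that $A,B$ are
over $R_0$. Let $x\mapsto x^c$ be the conjugation fixing $R_0$, and put
$\varphi^c(x)=\overline{\varphi(x^c)}$. Uniqueness of the Riccati solution
gives $K_0(\varphi^c)=\overline{K_0(\varphi)}$. Consequently $(K+K^c)/2$
approximates $K_0$ at least as well as $K$ does.
\end{remark}

\section{Proof of the second main result}
\label{sec_second}

We shall use one result from algebra, the version of the Quillen-Suslin
theorem proved by Swan \cite{Swa}.

\begin{proposition}
\label{prop_swan}
Every finitely generated projective module over a ring of Laurent polynomials
in finitely many variables over a field is free.
\end{proposition}

The first lemma passes to discrete time and provides open loop controls. It
holds in every algebra $R$.

\begin{lemma}
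\label{lem_open_loop}
Let $(A,B)$ be pointwise stabilizable over $R$. If $h>0$ is small, then
$A_h=I+hA$ satisfies
\begin{equation}
\label{eq_rank}
\rank\,[\,\lambda I-\widehat{A_h}(\varphi)\;\;\widehat B(\varphi)\,]=n
\quad(|\lambda|\geq1,\;\varphi\in M(R)).
\end{equation}
For such an $h$, there are $\ell\geq1$ and
$U_0,\dots,U_{\ell-1}\in R^{m\times n}$ for which the recursion $X_0=I$,
$X_{t+1}=A_hX_t+BU_t$ leads to $\|X_\ell\|<1/2$.
\end{lemma}

\begin{proof}
The numbers $\lambda$ for which
$[\,\lambda I-\widehat A(\varphi)\;\;\widehat B(\varphi)\,]$ loses rank at
some $\varphi$ form a compact subset of the open left half-plane. For small
$h$ we have $|1+h\lambda|<1$ on this set, which gives \eqref{eq_rank}.

Consider the Banach algebra of power series $\sum_{t\geq0}x_t\zeta^t$ with
$x_t\in R$ and $\sum_t\|x_t\|<\infty$. Its maximal ideal space is the product
of $M(R)$ and the closed unit disc. By \eqref{eq_rank}, the $n\times n$
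minors of $[\,I-\zeta A_h\;\;{-\zeta B}\,]$ have no common zero there. So they
generate the unit ideal, and by Cramer's rule the matrix has a right inverse:
$$
(I-\zeta A_h)\sum_tX_t\zeta^t-\zeta B\sum_tU_t\zeta^t=I .
$$
Comparing coefficients gives the recursion, and $\|X_t\|\to0$.
\end{proof}

\begin{remark}
\label{rem_finite}
Suppose that $TG=AT+BU$, where $G\in R^{(n+r)\times(n+r)}$ is exponentially
stable and $T=[\,I\;\;T'\,]$. Then $(A,B)$ has order at most $r$, because
conjugating $G$ by
$\left[\begin{smallmatrix}I&T'\\0&I\end{smallmatrix}\right]$ produces a
matrix of the form \eqref{eq_closed_loop}. For a pointwise stabilizable pair
one can take $T=[\,X_0\;\cdots\;X_{\ell-1}\,]$ and $G=(H-I)/h$, where
$H(x_0,\dots,x_{\ell-1})=(X_\ell x_{\ell-1},x_0,\dots,x_{\ell-2})$. Here
$H^\ell$ is block diagonal with blocks $X_\ell$, so $G$ is exponentially
stable. Thus the order is finite. Conversely, a pair of finite order
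satisfies Proposition~\ref{prop_classical}(2) at every $\varphi$.
\end{remark}

\subsection*{The setting}
Let $A,B$ have finite range and satisfy condition (1) of
Theorem~\ref{thm_periodic}. We may assume $B\neq0$, as otherwise $K=0$ works.
If $A_h+BK$ has spectral radius less than $1$, then
$A+B(K/h)=(A_h+BK-I)/h$ is exponentially stable. So for the construction
{\em we write $A$ in place of $A_h$} and look for a closed loop of spectral
radius less than $1$.

Let $\mK$ be $\mR$ if the coefficients of $A,B$ are real, and $\mC$
otherwise. Put
$$
S=\mK[z_1^{\pm1},\dots,z_d^{\pm1}],\qquad
S_N=\mK[z_1^{\pm N},\dots,z_d^{\pm N}],\qquad Q=\{0,\dots,N-1\}^d .
$$
The {\em range} of a matrix over $S$ is the largest $|k|_\infty$ for which
$z^k$ occurs in it. The module $S^p$ is free over $S_N$, with the basis
$z^ke_i$ ($k\in Q$, $1\leq i\leq p$), where $e_i$ are the unit vectors. The
$S_N$-linear maps $S^n\to S^m$ are exactly the $N$-periodic operators of
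finite range with coefficients in $\mK$.

An endomorphism $G$ of a finitely generated free $S_N$-module will be called
{\em power stable} if, for every $z\in\Omega$, the eigenvalues of its matrix
$\widehat G(z)$ lie in the open unit disc. This does not depend on the basis,
and a block triangular map with power stable diagonal blocks is power stable.
By the spectral radius formula, power stability means that the entries of
$G^t$ tend to $0$ in $W$. The inequalities
$$
w(-k)^{-1}w(Nl)\leq w(k+Nl)\leq w(k)w(Nl)\quad(k\in Q,\;l\in\mZ^d)
$$
show that the above basis identifies $W^p$, up to equivalence of norms, with
$pN^d$ copies of the closed subalgebra of $W$ generated by $S_N$. Hence an
$S_N$-linear endomorphism of $S^p$ is power stable if and only if its
spectral radius on $W^p$ is less than $1$. In particular, a matrix over $S$
that is power stable for $N=1$ is power stable for every $N$.

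In Lemma~\ref{lem_open_loop} we may take $U_0,\dots,U_{\ell-1}$ over $S$, by
truncating their series and, if $\mK=\mR$, taking real parts of the
coefficients. Continue the recursion with $U_{t+\ell}=U_tX_\ell$, so that
$X_{t+\ell}=X_tX_\ell$. With $\theta=2^{-1/(2\ell)}$, there are then a
constant $C$ and a positive integer $c$ such that for all $t\geq0$,
\begin{equation}
\label{eq_trajectories}
X_{t+1}=AX_t+BU_t,\qquad\|X_t\|\leq C\theta^{2t},\qquad
X_t\textrm{ has range at most }ct.
\end{equation}

We first deal with the part of the system that is uncontrollable at every
$z$. Let $\mF$ be the field of fractions of $S$. Let $\calV\subset\mF^n$ be
the span of the columns of $B,AB,\dots,A^{n-1}B$, and let $\rho$ be its
codimension. If $\rho=0$, the matrices in the next lemma are void.

\begin{lemma}
\label{lem_generic}
There are a power stable $G_0\in S^{\rho\times\rho}$ and matrices
$T_0\in S^{n\times\rho}$, $U\in S^{m\times\rho}$ such that $T_0G_0=AT_0+BU$
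and the columns of $T_0$ give a basis of $\mF^n/\calV$.
\end{lemma}

\begin{proof}
Let $G_0$ be the rational canonical form of the map induced by $A$ on
$\mF^n/\calV$. Its invariant factors are monic divisors of $\det(sI-A)$.
Since $S$ is a unique factorization domain, they lie in $S[s]$. So $G_0$ has
its entries in $S$.

Lift the corresponding basis to the columns of $T'\in\mF^{n\times\rho}$. Then
$AT'-T'G_0=\sum_{j<n}A^jBH_j$ for some matrices $H_j$ over $\mF$. The
matrices $Z_j=\sum_{i=0}^{j-1}A^iBH_jG_0^{j-1-i}$ have their columns in
$\calV$, and
$$
AZ_j-Z_jG_0=A^jBH_j-BH_jG_0^j .
$$
Therefore $T''=T'-\sum_jZ_j$ satisfies $AT''-T''G_0=B\sum_jH_jG_0^j$.
Multiplying by a common denominator gives $T_0$ and $U$.

In a basis of $\mF^n$ adapted to $\calV$, the last $\rho$ rows of
$[\,sI-A\;\;B\,]$ are $[\,0\;\;sI-G_0\;\;0\,]$. It follows that
$\det(sI-G_0)$ divides all the $n\times n$ minors of $[\,sI-A\;\;B\,]$ in
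$\mF[s]$. Being monic, it divides them in $S[s]$. So
$[\,\lambda I-\widehat A(z)\;\;\widehat B(z)\,]$ loses rank at each
eigenvalue $\lambda$ of $\widehat{G_0}(z)$. By \eqref{eq_rank}, we have
$|\lambda|<1$ if $z\in\Omega$.
\end{proof}

Write $\det(sI-A)=s^n+\alpha_1s^{n-1}+\dots+\alpha_n$, and define
\begin{equation}
\label{eq_chain}
B_0=B,\qquad B_{j+1}=AB_j+\alpha_{j+1}B\quad(0\leq j<n).
\end{equation}
The Cayley-Hamilton theorem gives $B_n=0$. The columns of
$T_0,B_0,\dots,B_{n-1}$ span $\mF^n$. Hence there are a nonzero $f\in S$ and
matrices $Y,Y_j$ over $S$ with
\begin{equation}
\label{eq_bezout}
fI=T_0Y+\sum_{j=0}^{n-1}B_jY_j .
\end{equation}
Let the integer $\kappa\geq1$ bound the ranges of $f$ and of all $B_j,Y_j$.
None of the choices made so far depends on $N$.

Now let $N>4\kappa$, and put $Q_i=\{i\kappa,\dots,N-1-i\kappa\}^d$ for
$i=1,2$. Let $V=S^n$ and $\calB=BS^m$, and let $V_0$ be the $\mK$-space of
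the vectors in $V$ that are supported in $Q$. Thus $V=S_N\otimes_\mK V_0$.
Define
$$
\calX_0=\operatorname{span}_\mK\{B_ju:\;0\leq j<n,\;u\in S^m
\textrm{ supported in }Q_1\}\subset V_0 .
$$
In the language of \cite{Won}, this is a controllability subspace, located
inside one cube. Choose a complement $\calC_0$ of $\calX_0$ in $V_0$, and put
$$
\calX=S_N\calX_0,\qquad\calC=S_N\calC_0,\qquad\calN=\calX+T_0S^\rho .
$$
Then $V=\calX\oplus\calC$, and both summands are free over $S_N$. Moreover,
$A\calX\subset\calX+\calB$ by \eqref{eq_chain}.

If $x\in V$ is supported in $Q_2$, then \eqref{eq_bezout} shows that
$fx\in V_0\cap\calN$. As multiplication by $f$ is injective,
\begin{equation}
\label{eq_boundary}
\dim_\mK\,(V_0+\calN)/\calN\leq n(|Q|-|Q_2|)\leq4nd\kappa N^{d-1}.
\end{equation}
The same bound holds for each translate $z^{Nl}V_0$, because $\calN$ is an
$S_N$-module.

From here on, maps between modules are $S_N$-linear and ranks of modules are
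taken over $S_N$. Two maps are congruent modulo a submodule if their
difference takes its values in that submodule. The next lemma says that the
plant itself can store $|Q_1|$ controller states per cube.

\begin{lemma}
\label{lem_store}
Let $\calE$ be a free $S_N$-module with
$\rank\calE\leq\rank\calC+|Q_1|$. Suppose that $G:\calE\to\calE$ and
$T:\calE\to V$ satisfy
$$
T\calE+\calX=V\quad\textrm{and}\quad AT\equiv TG\pmod{\calB+\calX}.
$$
Then there is an $S_N$-linear $K:V\to S^m$ such that $A+BK$ is similar over
$S_N$ to a block triangular map, one of whose diagonal blocks is $G$, while
the others are nilpotent.
\end{lemma}

\begin{proof}
Put $\calY_0=\calX_0\cap\calB$. This space contains the products of a nonzero
column of $B$ with the monomials $z^k$, $k\in Q_1$. So
$\dim\calY_0\geq|Q_1|$.

From the vectors $B_ju$ that span $\calX_0$, select a maximal family that is
linearly independent over $\mK$ modulo $\calB$. In doing so, take first as
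many as possible with $j=n-1$, then as many as possible with $j=n-2$, and so
on. The span $\calZ_0$ of this family satisfies
$\calX_0=\calZ_0\oplus\calY_0$. By \eqref{eq_chain}, the image under $A$ of
each selected vector is, modulo $\calB$, a combination of vectors selected
earlier. Writing $\calZ=S_N\calZ_0$ and $\calY=S_N\calY_0$, we thus obtain a
nilpotent map $J:\calZ\to\calZ$ with $A|_\calZ\equiv J$ modulo $\calB$. Also
$$
V=\calZ\oplus\calY\oplus\calC\quad\textrm{and}\quad
\calB+\calX=\calB+\calZ .
$$

Add to $\calE$ a free summand on which $T$ and $G$ vanish, so that
$\rank\calE=\rank\calC+\rank\calY$. Let $\pi:V\to\calC$ be the projection
along $\calX$. The map $\pi T:\calE\to\calC$ is onto. Hence its kernel is a
direct summand of $\calE$ with the same rank as $\calY$, and this kernel is
free by Proposition~\ref{prop_swan}. So there is a map $T':\calE\to\calY$
whose restriction to the kernel is bijective. Then
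$$
\widetilde T=T'+\pi T:\calE\to\calY\oplus\calC
$$
is an isomorphism, and $\widetilde T\equiv T$ modulo $\calX$. Since
$A\calX\subset\calB+\calX$, we get $A\widetilde T\equiv\widetilde TG$ modulo
$\calB+\calZ$. As $\calE$ is free, there is a map $D:\calE\to\calZ$ with
$A\widetilde T\equiv D+\widetilde TG$ modulo $\calB$.

Define $F$ on $V=\calZ\oplus\widetilde T\calE$ by $F|_\calZ=J$ and
$F\widetilde T=D+\widetilde TG$. It has the required triangular form, and
$F\equiv A$ modulo $\calB$. Since $V$ is free, $F-A=BK$ for some $S_N$-linear
$K$.
\end{proof}

It remains to find a controller with few enough states. We obtain it by an
orthogonal projection. The projection acts on a finite-dimensional space of
coefficients, and so it requires no involution on $W$.

\begin{lemma}
\label{lem_compress}
There is a constant $C_1$ such that, for all large $N$, there exist a free
$S_N$-module $\calE_1$ of rank at most $C_1N^{d-1}$, a power stable map
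$G_1:\calE_1\to\calE_1$, and a map $T_1:\calE_1\to V$ satisfying
$$
T_1\calE_1+\calN=V\quad\textrm{and}\quad
AT_1\equiv T_1G_1\pmod{\calB+\calN}.
$$
\end{lemma}

\begin{proof}
Let $\omega$ be the maximum of $w$ on $\{-1,0,1\}^d$, so that
$w(k)\leq\omega^{|k|_\infty}$. Fix a positive integer $\beta$ with
$\omega\theta^\beta<1$, and put $L=\beta N$. Define $T:V^L\to V$ and
$G:V^L\to V^L$ by
\begin{align*}
T(x_0,\dots,x_{L-1})&=\sum_{t=0}^{L-1}\theta^{-t}X_tx_t,\\
G(x_0,\dots,x_{L-1})&=(\theta^{1-L}X_Lx_{L-1},\;\theta x_0,\;\dots,\;
\theta x_{L-2}).
\end{align*}
The map $T$ is onto because $X_0=I$. Also
$TGx=\sum_{t<L}\theta^{-t}X_{t+1}x_t$, and so \eqref{eq_trajectories} gives
$AT\equiv TG$ modulo $\calB$.

Give $V_0$ the inner product in which the vectors $z^ke_i$ are orthonormal.
Let $\calH=V_0^L$ be the orthogonal sum, so that $V^L=S_N\otimes_\mK\calH$.
We estimate the Euclidean operator norm $\|\widehat G(z)\|_2$ of the matrix
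of $G$. Multiplication by a matrix $X=\sum_jX[j]z^j$ over $S$ has, in the
basis $z^ke_i$, the $(k',k)$ block
$$
z^{k-k'}\sum_{j\in k'-k+N\mZ^d}X[j]z^j\qquad(k,k'\in Q).
$$
At a point of $\Omega$, each entry of this block has modulus at most
$w(k-k')\|X\|\leq\omega^N\|X\|$. The whole matrix has size $nN^d$. Hence, by
\eqref{eq_trajectories},
$$
\|\widehat G(z)\|_2\leq\theta+nN^d\omega^N\theta^{1-L}\|X_L\|
\leq\theta+CnN^d(\omega\theta^\beta)^N\quad(z\in\Omega).
$$
For large $N$, the right-hand side is less than $1$.

Let $\calH_1$ be the orthogonal complement in $\calH$ of
$\{x\in\calH:Tx\in\calN\}$. Extend the orthogonal projection onto $\calH_1$
to an $S_N$-linear map $\Pi$ on $V^L$, and put
$$
\calE_1=S_N\calH_1,\qquad T_1=T|_{\calE_1},\qquad G_1=\Pi G|_{\calE_1}.
$$
Then $T\equiv T_1\Pi$ modulo $\calN$. This gives both
$T_1\calE_1+\calN=V$ and $AT_1\equiv T_1G_1$ modulo $\calB+\calN$. Since the
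matrix of $\Pi$ is constant, $\widehat{G_1}(z)$ is a compression of
$\widehat G(z)$. Its norm is therefore less than $1$, and $G_1$ is power
stable.

Finally, $\rank\calE_1=\dim_\mK(T\calH+\calN)/\calN$. The vectors in $T\calH$
are supported within distance $cL=c\beta N$ of $Q$. So $T\calH$ lies in the
sum of the $(2c\beta+1)^d$ spaces $z^{Nl}V_0$ with $|l|_\infty\leq c\beta$.
By \eqref{eq_boundary}, we may take $C_1=4nd\kappa(2c\beta+1)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_periodic}]
Assume (1), and keep the setting above. Since $\calE_1$ is free and
$\calN=\calX+T_0S^\rho$, Lemma~\ref{lem_compress} gives a map
$D_1:\calE_1\to S^\rho$ with $AT_1\equiv T_0D_1+T_1G_1$ modulo
$\calB+\calX$. Put
$$
\calE=S^\rho\oplus\calE_1,\qquad T=[\,T_0\;\;T_1\,],\qquad
G=\begin{bmatrix}G_0&D_1\\0&G_1\end{bmatrix}.
$$
By Lemmas~\ref{lem_generic} and \ref{lem_compress}, $G$ is power stable,
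$T\calE+\calX=V$, and $AT\equiv TG$ modulo $\calB+\calX$.

As $\calX\subset\calV$, the map $T_0$ embeds $S^\rho$ in
$V/\calX\cong\calC$. Thus $\rho N^d\leq\rank\calC$, and for all large $N$,
$$
\rank\calE\leq\rho N^d+C_1N^{d-1}\leq\rank\calC+(N-2\kappa)^d
=\rank\calC+|Q_1| .
$$
Lemma~\ref{lem_store} now provides an $N$-periodic $K$ of finite range, with
coefficients in $\mK$, for which the discrete time closed loop is power
stable. Returning to the original matrix $A$, we obtain (3) with the feedback
$K/h$.

Clearly (3) implies (2). Finally, assume (2). Let $z\in\Omega$, and let $\xi$
be a nonzero row vector with $\xi\widehat A(z)=\lambda\xi$ and
$\xi\widehat B(z)=0$. The functional $x\mapsto\xi\widehat x(z)$ is nonzero on
$W^n$, and it annihilates the image of $\lambda I-(A+BK)$. So $\lambda$
belongs to the spectrum of $A+BK$, and $\re\lambda<0$. Now (1) follows from
Proposition~\ref{prop_classical}.
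\end{proof}

Under a stronger hypothesis, the same construction places all the poles at
one point. For comparison, pole assignment by feedback over the ring itself
can fail for polynomial rings in two variables \cite{Tan}.

\begin{corollary}
\label{cor_nilpotent}
Let $A,B$ be matrices over $S$ such that $(\widehat A(z),\widehat B(z))$ is
controllable for every $z\in(\mC\setminus\{0\})^d$. Then $A+BK$ is nilpotent
for some periodic $K$ of finite range with coefficients in $\mK$.
\end{corollary}

\begin{proof}
Here \eqref{eq_rank} holds with $A$ itself in place of $A_h$, and we have
$\rho=0$ and $\calN=\calX$. By the Nullstellensatz,
$[\,B\;\;AB\;\cdots\;A^{n-1}B\,]$ has a right inverse over $S$. So there are
$U_0,\dots,U_{n-1}$ over $S$ for which $X_0=I$, $X_{t+1}=AX_t+BU_t$ leads to
$X_n=0$. Take $\calE=\calC^n$, $Tx=\sum_{t<n}X_tx_t$ and
$Gx=(0,x_0,\dots,x_{n-2})$. Then $T\calE+\calX=V$ and $AT\equiv TG$ modulo
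$\calB$. By \eqref{eq_boundary}, $\rank\calE\leq4n^2d\kappa N^{d-1}$. Hence
Lemma~\ref{lem_store} applies for large $N$.
\end{proof}

\section{Application to spatially invariant systems}
\label{sec_applications}

A weight satisfies the {\em Gelfand-Raikov-Shilov condition} if
$w(jk)^{1/j}\to1$ as $j\to\infty$, for every $k\in\mZ^d$. In
\cite[\S4]{CurSas} this condition, for even weights on $\mZ$, ensures that
the Riccati equation can be solved in $W$. For the validity of the pointwise
test, evenness can be dropped and the condition is exact.

\begin{corollary}
\label{cor_grs}
Every pointwise stabilizable pair over $W$ is stabilizable over $W$ if and
only if $w$ satisfies the Gelfand-Raikov-Shilov condition. If it does not,
then for each $r\geq1$ there is a pointwise stabilizable real scalar pair of
finite range whose order over $W$ is $r$. This pair is stabilized by a real
$N$-periodic static feedback of finite range for all large $N$, and by none
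with $N^d\leq r$.
\end{corollary}

\begin{proof}
The spectral radius formula gives
$\max_\Omega|z^k|=\lim_jw(jk)^{1/j}$. So the condition says that
$\Omega=\mT^d$. In that case the Laurent polynomials are dense in
$C(\Omega)$, and Theorem~\ref{thm_main} applies.

Otherwise $\Omega$ contains, besides $\mT^d$, a torus centred at $0$ on which
some $|z_i|$ is a constant different from $1$. Each $\widehat x$ has the same
mean $x_0$ over both tori. Hence $|z_i|^2\notin\calU(W)$, and therefore
$\overline{z_i}\notin\calU(W)$. Theorem~\ref{thm_main} with $g=z_i$ gives the
pair $(a,b)$, and Theorem~\ref{thm_periodic} gives the periodic feedback.

Finally, let an $N$-periodic $K$ of finite range stabilize $(a,b)$. The
matrix $G$ of $a+bK$ in the basis $z^k$ ($k\in Q$) is exponentially stable.
It satisfies $TG=aT+bU$, where $T=[\,z^k\,]_{k\in Q}$ and
$U=[\,Kz^k\,]_{k\in Q}$. By Remark~\ref{rem_finite}, $r\leq N^d-1$.
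\end{proof}

\begin{example}[An algebra that is not symmetric]
The weight $w(k)=1+\max\{k,0\}$ on $\mZ$ satisfies the Gelfand-Raikov-Shilov
condition, and so the pointwise test is valid in $W$. The function
$\sum_{k\geq1}k^{-2}z^{-k}$ belongs to $W$, but its complex conjugate on
$\mT$ does not. Thus $W$ has no symmetric involution, and condition (1) of
Theorem~\ref{thm_main} is strictly weaker than symmetry.
\hfill$\Diamond$
\end{example}

We can now determine how well static feedback can confine a disturbance. Let
$K$ have finite range and bounded coefficients, and let $\Phi_t(k,l)$ denote
the blocks of $e^{t(A+BK)}$. We say that $K$ {\em attains the rate}
$\gamma>0$ if, for some $C,\epsilon>0$,
\begin{equation}
\label{eq_rate}
\|\Phi_t(k,l)\|\leq Ce^{-\epsilon t-\gamma|k-l|_1}
\quad(t\geq0,\;k,l\in\mZ^d).
\end{equation}

\begin{corollary}
\label{cor_rate}
Let $A,B$ be spatially invariant and of finite range, and put
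$$
\gamma_*=\inf\Big\{\max_i\big|\log|z_i|\big|:\;
z\in(\mC\setminus\{0\})^d,\;(\widehat A(z),\widehat B(z))
\textrm{ is not stabilizable}\Big\},
$$
with $\inf\emptyset=\infty$. Every rate $\gamma\in(0,\gamma_*)$ is attained
by a periodic feedback of finite range. No rate $\gamma>\gamma_*$ is attained
by a feedback of finite range with bounded coefficients.
\end{corollary}

\begin{proof}
For the weight $e^{\gamma|k|_1}$, the set $\Omega$ is given by
$\max_i|\log|z_i||\leq\gamma$. If $\gamma<\gamma_*$, then
Theorem~\ref{thm_periodic} provides a periodic closed loop that is
exponentially stable on $W^n$. This gives \eqref{eq_rate} for $l\in Q$, and
by periodicity for all $l$.

Conversely, \eqref{eq_rate} implies exponential stability on $W^n$ for each
weight $e^{\gamma'|k|_1}$ with $0<\gamma'<\gamma$. Since $K$ is bounded from
$W^n$ to $W^m$, Theorem~\ref{thm_periodic} gives $\gamma'\leq\gamma_*$.
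\end{proof}

\begin{example}[Example~\ref{ex_transport} revisited]
For the transport equation of Section~\ref{sec_example}, we have
$\gamma_*=\infty$. The $2$-periodic feedback given there attains every rate.
In contrast, no spatially invariant feedback of finite range attains a rate
greater than $2/\tau$, and this bound tends to $0$ as the transport speed
$\tau$ grows.
\hfill$\Diamond$
\end{example}

The finite range of $A$ and $B$ is used in an essential way in
Section~\ref{sec_second}, and we do not know whether
Theorem~\ref{thm_periodic} holds for arbitrary data in $W$.
Theorem~\ref{thm_main} has no such restriction, and it also covers a
continuous spatial variable.

\begin{example}[Weighted Wiener algebras of the line]
Let $w$ be a positive, continuous, even and submultiplicative function on
$\mR$, and let $R$ be the convolution algebra $L^1(\mR,w)$ with a unit
adjoined. Put $\delta=\lim_{t\to\infty}t^{-1}\log w(t)$. Then $M(R)$ is the
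strip $|\operatorname{Im}\lambda|\leq\delta$ together with a point at
infinity, and $R$ is symmetric if $\delta=0$; see \cite[\S4]{CurSas}. In this
case $\calU(R)=C(M(R))$. If $\delta>0$, then every function in $\calU(R)$ is
holomorphic inside the strip, and so $\calU(R)\neq C(M(R))$. By
Theorem~\ref{thm_main}, the pointwise test is valid exactly when $\delta=0$,
and for $\delta>0$ there are pointwise stabilizable scalar systems of every
order.
\hfill$\Diamond$
\end{example}

\begin{thebibliography}{99}

\bibitem{BamPagDah}
B. Bamieh, F. Paganini and M.A. Dahleh.
Distributed control of spatially invariant systems.
{\em IEEE Trans. Automat. Control}, 47:1091--1107, 2002.

\bibitem{BarMehHes}
P. Barooah, P.G. Mehta and J.P. Hespanha.
Mistuning-based control design to improve closed-loop stability margin of
vehicular platoons.
{\em IEEE Trans. Automat. Control}, 54:2100--2113, 2009.

\bibitem{Bis}
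E. Bishop.
A minimal boundary for function algebras.
{\em Pacific J. Math.}, 9:629--642, 1959.

\bibitem{Bro}
A. Browder.
{\em Introduction to Function Algebras}.
W.A. Benjamin, New York, 1969.

\bibitem{Bun}
J.W. Bunce.
Stabilizability of linear systems defined over $C^*$-algebras.
{\em Math. Systems Theory}, 18:237--250, 1985.

\bibitem{Byr}
C.I. Byrnes.
Realization theory and quadratic optimal controllers for systems defined over
Banach and Fr\'echet algebras.
In {\em Proc. 19th IEEE Conference on Decision and Control}, 247--251, 1980.

\bibitem{Cur}
R. Curtain.
Riccati equations on noncommutative Banach algebras.
{\em SIAM J. Control Optim.}, 49:2542--2557, 2011.

\bibitem{CurSas}
R. Curtain and A. Sasane.
On Riccati equations in Banach algebras.
{\em SIAM J. Control Optim.}, 49:464--475, 2011.

\bibitem{GreKam}
W.L. Green and E.W. Kamen.
Stabilizability of linear systems over a commutative normed algebra with
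applications to spatially-distributed and parameter-dependent systems.
{\em SIAM J. Control Optim.}, 23:1--18, 1985.

\bibitem{KamKhaTan}
E.W. Kamen, P.P. Khargonekar and A. Tannenbaum.
Pointwise stability and feedback control of linear systems with
noncommensurate time delays.
{\em Acta Appl. Math.}, 2:159--184, 1984.

\bibitem{KhaPooTan}
P.P. Khargonekar, K. Poolla and A. Tannenbaum.
Robust control of linear time-invariant plants using periodic compensation.
{\em IEEE Trans. Automat. Control}, 30:1088--1096, 1985.

\bibitem{LanRod}
P. Lancaster and L. Rodman.
{\em Algebraic Riccati Equations}.
Oxford University Press, 1995.

\bibitem{MotSun}
N. Motee and Q. Sun.
Sparsity and spatial localization measures for spatially distributed systems.
{\em SIAM J. Control Optim.}, 55:200--235, 2017.

\bibitem{SchWir}
M. Sch\"onlein and F. Wirth.
Ensemble feedback methods for families of linear systems.
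Preprint, arXiv:2606.22192, 2026.

\bibitem{Swa}
R.G. Swan.
Projective modules over Laurent polynomial rings.
{\em Trans. Amer. Math. Soc.}, 237:111--120, 1978.

\bibitem{Tan}
A. Tannenbaum.
On pole assignability over polynomial rings.
{\em Systems Control Lett.}, 2:13--16, 1982.

\bibitem{WanMatDoy}
Y.-S. Wang, N. Matni and J.C. Doyle.
A system-level approach to controller synthesis.
{\em IEEE Trans. Automat. Control}, 64:4079--4093, 2019.

\bibitem{Won}
W.M. Wonham.
{\em Linear Multivariable Control: A Geometric Approach}.
Third edition, Springer, New York, 1985.

\end{thebibliography}

\end{document}
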